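\documentclass[12pt]{article}
\usepackage{times}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\K}{{\cal K}}
\newcommand{\D}{{\cal D}}
\newcommand{\SC}{{\rm SC}}
\newcommand{\TV}{{\rm TV}}
\newcommand{\eps}{\varepsilon}

\title{A self-consistency criterion for assessing and choosing estimators from partly interval-censored data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf ABSTRACT.}
An estimator of a distribution function is naturally assessed by its distance to the true one, but with censored data this risk refers to values which were not observed. We consider all observation schemes which report an interval containing the outcome, are independent of the outcome given the covariates, and report each value exactly with probability at least $\eps>0$. Right, left, double and partly interval censoring are examples when this condition holds. The self-consistency criterion of a candidate distribution is the Kolmogorov distance by which the candidate moves when it is used for imputing the censored values. For every candidate for which the imputation is defined, this criterion is shown to lie between $\eps^2$ and $1$ times the Kolmogorov distance to the true distribution, and $\eps^2$ is the best constant. An inequality of Dvoretzky--Kiefer--Wolfowitz type for Turnbull's estimator follows. With covariates, a crossvalidation criterion is constructed which uses nothing about the scheme except $\eps$. Among $M$ arbitrary estimators, with folds of size $m$, it selects one whose root mean square Kolmogorov error over covariates and folds is at most $10\eps^{-3/2}$ times the smallest, plus a term of order $\{\log M/(m\eps)\}^{1/2}$. Examples with ordered categorical data show that, for fixed candidates, no procedure can improve either order.

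\section{Introduction}

Likelihood crossvalidation is the usual tool for comparing estimators from censored data, because it can be computed without modelling the censoring. It assesses densities, however. For the step functions produced by the Kaplan--Meier, Turnbull or Cox methods it is infinite as soon as an exactly observed value falls outside the jumps. \cite{Com12} gave an approximate crossvalidation criterion for general assessment losses, among them losses based on the distribution function such as the continuous ranked probability score (CRPS). They noted in their section 2.3 that right, left or interval censoring makes such losses uncomputable and that attempts to estimate them rely on a well-specified model, and they returned to the likelihood of the observed data.

Most other work treats the censoring distribution as something to be known or estimated. This is so for weighted losses and their oracle inequalities \citep{Graf99,vdL03}, for the procedures of \cite{West24} and \cite{Munch24}, which select an event model and a censoring model together, and for the scores of \cite{Jonk26}. The survival scores in \cite{Daw14} need no censoring model but require a hazard rate. The tests of \cite{Cher26} for data missing at random need no model of the mechanism either. They work in Hellinger distance, in which a step function is as far as possible from every continuous distribution.

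Another natural idea is to impute the censored values under the candidate distribution and to compare the result with the candidate. Its fixed points are the self-consistent estimators of \cite{Efr67} and \cite{Turn76}, and \cite{Fern19} used it for testing fit under right censoring. The danger is that a wrong candidate fills in the data in its own favour. To exclude this one must invert the imputation operator. In the $L^2$ norm of densities this is classical when complete observation has positive probability \citep[chapter 25]{vdV98}. Distribution functions call for the supremum norm, in which the triangle inequality suffices only when more than half of the observations are exact. Limit theorems in this norm were obtained for double censoring by \cite{Chang90} and \cite{Gu93}, and for partly interval-censored data by \cite{Huang99}. They concern a fixed distribution and a fixed scheme. We know of no bound which is uniform over distributions and interval schemes.

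Our framework is the following. The outcome is reported through a random partition of its range into intervals, the partition is independent of the outcome given the covariates, and each value is reported exactly with probability at least $\eps$. Nothing else is assumed about the scheme or the true distribution. The aim of this paper is to determine how well estimators can then be assessed and chosen in the Kolmogorov distance of the {\it complete} data. We show that the worst-case norm of the inverse imputation operator is exactly $\eps^{-2}$. We also show that, when $\eps$ is known, the best factor in an oracle inequality for the root mean square Kolmogorov error is of order $\eps^{-3/2}$. Both upper bounds come from one maximum principle.

Section 2 introduces the criterion and proves its equivalence with the risk; section 3 describes particular cases. Section 4 gives a tracking interval and a finite-sample bound for Turnbull's estimator. Section 5 treats the choice of estimators with covariates, and section 6 constructs least favourable schemes for ordered categorical data, which give the lower bounds. The conclusion is in section 7.

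\section{The self-consistency criterion}

\subsection{The risk and the observations}

The outcome $Y$ takes its values in a closed set $\Y\subset\mathbb{R}$ and has distribution $F$. The same letter denotes a distribution and its distribution function, and $\|\cdot\|$ is the supremum norm. The risk of a candidate distribution $G$ on $\Y$ is $\|F-G\|$.

An {\it interval} is a nonempty intersection of $\Y$ with an interval of $\mathbb{R}$; it is {\it nondegenerate} if it has more than one point. An {\it observation scheme} is a random partition $Z$ of $\Y$ into intervals, called blocks. We write $Z(y)$ for the block containing $y$, and assume that it is jointly measurable in $y$ and the underlying randomness (an interval is coded by its end points and by whether it contains them). A partition has at most countably many nondegenerate blocks. The scheme is independent of $Y$, and only $A=Z(Y)$ is observed. We assume that, for some $\eps\in(0,1]$,
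\begin{equation}\label{pos}
\Pp[Z(y)=\{y\}]\ge\eps\qquad\mbox{for all }y\in\Y .
\end{equation}

Put $G(t\mid A)=G(A\cap(-\infty,t])/G(A)$ if $A$ is nondegenerate, and $G(t\mid\{y\})=1_{y\le t}$. We call $G$ {\it compatible} if, almost surely, $A$ is a point or $G(A)>0$. The true distribution is compatible, and any candidate becomes so when it is mixed with an arbitrarily small amount of a distribution with full support. For compatible $G$, the imputed distribution and the self-consistency criterion are
$$T_G(t)=\E\{G(t\mid A)\},\qquad \SC(G)=\|T_G-G\| .$$
They involve only $G$ and the distribution of the observations. Since $F(\cdot\mid A)$ is the conditional distribution of $Y$ given $A$, we have $T_F=F$.

\subsection{A maximum principle}

We shall see that, on a suitable scale, $T_G-G$ is the mean of a random function obtained from $F-G$ by replacing some of its arcs by chords. The next lemma says that such chords cannot cancel the function from which they are drawn. The tolerance $r$ will be needed in section 5.

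\begin{lemma}\label{maxp}
Let $D$ be a continuous function on $[0,1]$ and let $v$ be a uniformly bounded random continuous function on $[0,1]$, both vanishing at $0$ and $1$. Let $r,\delta\ge0$ and suppose that:
\begin{itemize}
\item[(i)] $|\E v(x)|\le\delta$ for all $x$;
\item[(ii)] $\Pp\{|v(x)-D(x)|\le r\}\ge\eps$ for all $x$;
\item[(iii)] $v$ is affine in a neighbourhood of every $x$ at which $|v(x)-D(x)|>r$.
\end{itemize}
Then $\|D\|\le\delta/\eps^2+2r/\eps$.
\end{lemma}

\begin{proof}
We modify the distribution of $v(x)$ so that it has mean zero and an atom of size $\eps$, and we compare it in the convex order with a uniform distribution.

Fix $\rho>r$ and $\tau>\delta/\eps^2+2\rho/\eps$. Take a continuous $\chi$ with $1_{[-r,r]}\le\chi\le1_{[-\rho,\rho]}$ and put
$$w(x)=\frac{\eps\,\chi\{v(x)-D(x)\}}{\E\chi\{v(x)-D(x)\}},\qquad
p(x)=\frac{\E\{w(x)v(x)\}-\E v(x)}{\eps}.$$
By (ii), $0\le w\le1$. Moreover $\E w=\eps$, and $w=0$ when $|v-D|>\rho$. Hence, by (i),
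\begin{equation}\label{pD}
|p-D|\le\rho+\delta/\eps .
\end{equation}
For real $\ell$ define, omitting the argument $x$ on the right,
\begin{align}
\phi(x,\ell)&=\E\{(1-w)(v-\ell)_+\}+\eps(p-\ell)_+ \label{phi1}\\
&=-\ell+\E\{(1-w)(\ell-v)_+\}+\eps(\ell-p)_+ .\label{phi2}
\end{align}
The two expressions agree because $\E(1-w)+\eps=1$ and $\E\{(1-w)v\}+\eps p=0$. Let $\phi_*(\ell)=\E(U-\ell)_+$, with $U$ uniform on $[-\tau,\tau]$. We claim that $\phi(x,\ell)\le\phi_*(\ell)$ for all $x$ and $\ell$.

The difference $\phi-\phi_*$ is continuous, by dominated convergence. It vanishes for large $|\ell|$, uniformly in $x$. It is nonpositive at $x=0$ and $x=1$, where $\phi=(-\ell)_+$. If the claim is false, the difference therefore has a positive maximum. Let $(x_0,\ell_0)$ be a maximizer with the smallest first coordinate; then $0<x_0<1$.

First vary $\ell$. The convex function $\phi(x_0,\cdot)$ touches a vertical translate of the differentiable function $\phi_*$ from below at $\ell_0$. It is thus differentiable there, with the same derivative as $\phi_*$. In particular $a=|p(x_0)-\ell_0|>0$. Move from $\ell_0$ by a distance $s$ in the direction of $p(x_0)$. Because of the last term in (\ref{phi1}), $\phi(x_0,\cdot)$ exceeds its tangent by at least $\eps(s-a)$. Since $\phi_*'$ has Lipschitz constant $1/(2\tau)$, $\phi_*$ exceeds its tangent by at most $s^2/(4\tau)$. Maximality gives $\eps(s-a)\le s^2/(4\tau)$, and the choice $s=2\eps\tau$ yields
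$$a\ge\eps\tau>2\rho+\delta/\eps .$$

Now vary $x$. By the last inequality, (\ref{pD}) and continuity, there is an open interval around $x_0$ on which either $\max(p,D+\rho)<\ell_0$ throughout or $\min(p,D-\rho)>\ell_0$ throughout. In the first case (\ref{phi1}) reduces on this interval to $\phi(x,\ell_0)=\E\{v(x)-\ell_0\}_+$. Near a point where $v\ge\ell_0$, the function $v$ is affine by (iii). Near a point where $v<\ell_0$, the function $(v-\ell_0)_+$ vanishes. So each realization of $(v-\ell_0)_+$ is locally convex, hence convex on the interval, and $\phi(\cdot,\ell_0)$ is convex there. In the second case (\ref{phi2}) reduces to $-\ell_0+\E\{\ell_0-v(x)\}_+$, which is convex for the same reason. A convex function with an interior maximum is constant. This contradicts the choice of $x_0$ and proves the claim.

At $\ell=(1-2\eps)\tau$ we have $\phi_*(\ell)=\eps^2\tau$, so that $\eps(p-\ell)\le\eps^2\tau$, that is, $p\le(1-\eps)\tau$. With (\ref{pD}) this gives $D\le\tau$. Apply the same argument to $-v$ and $-D$, and let $\rho$ and $\tau$ decrease to their limits.
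\end{proof}

\subsection{Equivalence of the criterion and the risk}\label{s-equiv}

\begin{theorem}\label{main}
Under (\ref{pos}), for every $F$ and every compatible $G$,
\begin{equation}\label{equiv}
\eps^2\,\|F-G\|\le\SC(G)\le\|F-G\| .
\end{equation}
For each $\eps$, the constant $\eps^2$ cannot be replaced by a larger one valid for all $\Y$, all schemes and all such $F$ and $G$.
\end{theorem}

\begin{proof}
Suppose first that $F$ has a density $f$ with respect to $G$. Given $Z$, the imputed distribution has a density $f_Z$ with respect to $G$, equal to $F(B)/G(B)$ on each nondegenerate block $B$ of positive mass and to $f$ elsewhere. Let $Q:(0,1)\to\Y$ be the quantile function of $G$, and put
$$D(x)=\int_0^x[f\{Q(s)\}-1]\,ds,\qquad v(x)=\int_0^x[f_Z\{Q(s)\}-1]\,ds .$$
At $x=G(t)$ we have $D(x)=F(t)-G(t)$ and $\E v(x)=T_G(t)-G(t)$. Both functions are continuous, and affine on each $[G(t-),G(t)]$. Hence $\|D\|=\|F-G\|$ and $\|\E v\|=\SC(G)$.

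For a nondegenerate block $B$, the set $Q^{-1}(B)$ is an interval, on which $v$ is the chord of $D$. Outside the interiors of these intervals, $v=D$. This gives $\|v\|\le\|D\|$, hence the upper bound, and it gives condition (iii) of Lemma \ref{maxp} with $r=0$. If $\{Q(x)\}$ is a block then $v(x)=D(x)$, so (\ref{pos}) gives condition (ii). The lemma with $\delta=\SC(G)$ is the lower bound.

In general, apply this to $G_\theta=(1-\theta)G+\theta F$ and let $\theta\downarrow0$. By compatibility, $\|G_\theta(\cdot\mid A)-G(\cdot\mid A)\|\to0$ almost surely, so $\SC(G_\theta)\to\SC(G)$. The optimality of $\eps^2$ is proved in section \ref{s-design}.
\end{proof}

\section{Particular cases}

\subsection{Right, left, double and partly interval censoring}

Under right censoring at $C$, the blocks are the points $y\le C$ and the interval $\{y>C\}$. If follow-up ends at $t_{\max}$, all values beyond $t_{\max}$ are merged into one point of $\Y$, and (\ref{pos}) is the usual condition $\Pp(C\ge t_{\max})\ge\eps$. Left censoring by a random detection limit is symmetric. Under double censoring the outcome is seen exactly in a random window, and (\ref{pos}) holds if each value is covered by the window with probability at least $\eps$.

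In a cohort with partly interval-censored data, a subject is followed continuously during some periods and seen only at visits during others. The number and position of the periods and visits are arbitrary, and no subject needs to be followed continuously throughout.

\subsection{Ordered categorical data}\label{s-cat}

Let $\Y=\{1,\ldots,L\}$, so that a scheme merges adjacent categories at random. The following notation will be used in sections 5 and 6. The {\it cuts} of a partition $Z$ are $0$ and the largest elements of its blocks. Fix a distribution $R$ with positive masses, and write $Rb$ for the mean of a function $b$ under $R$. Let $\D$ be the space of functions $D$ on $\{0,\ldots,L\}$ with $D(0)=D(L)=0$. We identify $D$ with the piecewise affine function on $[0,1]$ which takes the value $D(j)$ at $R(j)$. Let $I_ZD$ be its affine interpolation at the cuts of $Z$, and put $\K D=\E(I_ZD)$. When $R=G$, the function $v$ of section \ref{s-equiv} is $I_Z(F-G)$, so that $T_G-G=\K(F-G)$. By Lemma \ref{maxp}, $\K$ is invertible on $\D$ and its inverse has norm at most $\eps^{-2}$, whatever the number of categories.

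For a function $b$ on $\Y$, let $b_Z$ be obtained by averaging $b$ under $R$ over each block of $Z$. Put
$$\langle b,D\rangle=\sum_{j=1}^Lb(j)\{D(j)-D(j-1)\},\qquad \TV(b)=\sum_{j=1}^{L-1}|b(j+1)-b(j)| .$$
Summing over blocks, and summing by parts, we obtain
\begin{equation}\label{dual}
\langle b_Z,D\rangle=\langle b,I_ZD\rangle,\qquad \TV(b)=\max_{D\in\D,\ \|D\|\le1}\langle b,D\rangle .
\end{equation}

It would not be enough to ask, instead of (\ref{pos}), that each $j$ be a cut with probability at least $\eps$. Take $R$ uniform, and cut at the even or at the odd integers with probability $1/2$ each. Then $\K D(j)=\{D(j-1)+2D(j)+D(j+1)\}/4$, and $D(j)=(-1)^j\sin(\pi j/L)$ is an eigenvector whose eigenvalue $\sin^2\{\pi/(2L)\}$ tends to zero.

\subsection{Assessment by CRPS and other losses}

A bound on $\|F-G\|$ controls many complete-data risks at once. The excess Brier score of $G$ at any time is at most $\|F-G\|^2$. The excess CRPS risk is $\int(F-G)^2dt$, which is at most $\|F-G\|^2$ times the diameter of $\Y$. The expectations under $F$ and $G$ of a loss of total variation $c$ differ by at most $c\|F-G\|$.

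\section{Finite-sample bounds and tracking interval}

Let $A_1,\ldots,A_n$ be independent copies of $A$. The criterion is estimated by
$$\SC_n(G)=\|\hat T_G-G\|,\qquad \hat T_G(t)=n^{-1}\sum_{i=1}^nG(t\mid A_i).$$
Suppose first that $G$ is compatible and does not depend on this sample. Draw $Y_i^*$ from $G(\cdot\mid A_i)$, independently over $i$. The $Y_i^*$ are independent with distribution $T_G$, and $\hat T_G$ is the conditional expectation, given the $A_i$, of their empirical distribution function $F_n^*$. The inequality $\Pp(\|F_n^*-T_G\|>s)\le2e^{-2ns^2}$ of \cite{Mass90} and Jensen's inequality give $\E\|\hat T_G-T_G\|\le\{\pi/(2n)\}^{1/2}$. One observation changes $\|\hat T_G-T_G\|$ by at most $1/n$, so the bounded differences inequality gives
\begin{equation}\label{dev}
\Pp(\|\hat T_G-T_G\|>z_\alpha)\le\alpha,\qquad z_\alpha=\frac{\pi^{1/2}+\{\log(1/\alpha)\}^{1/2}}{(2n)^{1/2}} .
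\end{equation}
By Theorem \ref{main}, the interval
$$\big[\,\SC_n(G)-z_\alpha,\ \ \eps^{-2}\{\SC_n(G)+z_\alpha\}\,\big]$$
contains $\|F-G\|$ with probability at least $1-\alpha$. It tracks the complete-data risk within the factor $\eps^{-2}$, however badly $G$ is specified. Up to constants and a smaller term, its upper limit remains valid for an estimator fitted on the same sample.

\begin{theorem}\label{dkw}
Assume (\ref{pos}) and let $0<\alpha<1$. With probability at least $1-\alpha$, every distribution $G$ which gives positive mass to the nondegenerate $A_i$ satisfies
$$\|F-G\|\le\frac{4}{\eps^2}\left\{\SC_n(G)+3z_{\alpha/3}+\frac{96\log(3n/\alpha)}{n\eps^2}\right\}.$$
\end{theorem}

\begin{proof}
We build an artificial scheme from the sample and apply Theorem \ref{main} to it. Put $\eta=48\log(3n/\alpha)/(n\eps^2)$. Let $I$ be the set of $i$ such that $A_i$ is nondegenerate and $F(A_i)>\eta$. Put $W_i(y)=1/F(A_i)$ if $i\in I$ and $y\in A_i$, and $W_i(y)=0$ otherwise. Conditioning on the partition shows that $\E W_i(y)\le\Pp[Z(y)\ne\{y\}]\le1-\eps$. We first prove that, with probability at least $1-\alpha/3$,
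\begin{equation}\label{load}
n^{-1}\sum_{i=1}^nW_i(y)\le1-\eps/2\qquad\mbox{for all }y\in\Y .
\end{equation}

Put $W_{ij}=1/F(A_j)$ if $j\in I$ and $A_j$ contains a nonempty initial segment of $A_i$, and $W_{ij}=0$ otherwise. When finitely many intervals contain $y$, they all contain an initial segment of the one which starts last. So the left side of (\ref{load}) is at most $\max_in^{-1}\sum_jW_{ij}$. Given $A_i$, the $W_{ij}$ with $j\ne i$ are independent and lie in $[0,1/\eta]$. Their means are at most $1-\eps$, by Fatou's lemma along points of $A_i$ which reach or approach its left end. Their variances are therefore at most $1/\eta$. By Bernstein's inequality,
$$\Pp\Big(n^{-1}\sum_{j\ne i}W_{ij}>1-3\eps/4\Big)\le\exp(-n\eta\eps^2/48)=\alpha/(3n).$$
Since $W_{ii}/n\le1/(n\eta)\le\eps/4$, a union bound proves (\ref{load}).

Fix a sample satisfying (\ref{load}). Take the $A_i$, $i\in I$, in the order in which they start. To each we assign a set $U_i\subset[0,1]$ of Lebesgue measure $1/\{nF(A_i)\}$, disjoint from the sets assigned to the earlier intervals which meet $A_i$. This is possible by (\ref{load}), because these intervals and $A_i$ have a common point. Draw $U$ uniformly on $[0,1]$, and take as blocks the $A_i$ with $U\in U_i$, together with all remaining single points. This scheme satisfies (\ref{pos}) with $\eps/2$. Under it and $F$, the imputed distribution of $G$ is
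$$\tilde T_G=F+n^{-1}\sum_{i\in I}\{G(\cdot\mid A_i)-F(\cdot\mid A_i)\},$$
and Theorem \ref{main} gives $\|F-G\|\le4\eps^{-2}\|\tilde T_G-G\|$. It remains to bound
$$\hat T_G-\tilde T_G=(\hat T_F-F)+n^{-1}\sum_{i\notin I}\{G(\cdot\mid A_i)-F(\cdot\mid A_i)\}.$$
At a point $t$, a term of the last sum is at most $1$ in absolute value. It vanishes unless $A_i$ meets both $(-\infty,t]$ and $(t,\infty)$, and then $F(A_i)\le\eta$. The union of all intervals with these two properties is an interval of $F$-mass at most $2\eta$, and it contains the corresponding outcomes $Y_i$. Writing $F_n$ for the empirical distribution function of the $Y_i$, we obtain for all $G$
$$\|\hat T_G-\tilde T_G\|\le\|\hat T_F-F\|+2\eta+2\|F_n-F\| .$$
Apply (\ref{dev}) with $G=F$ and level $\alpha/3$, once to the actual scheme and once to complete observation.
\end{proof}

A self-consistent estimator $\hat F$, in particular Turnbull's nonparametric maximum likelihood estimator, has $\SC_n(\hat F)=0$. Theorem \ref{dkw} thus gives it a deviation bound of order $n^{-1/2}$, uniformly over all $F$ and all schemes satisfying (\ref{pos}). The theorem also applies to each iterate of Turnbull's algorithm, for which $\SC_n$ is the size of the next step.

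\section{Choice of estimators by crossvalidation}

\subsection{The risk with covariates}\label{s-cov}

We now observe $n$ independent copies of $(X,A)$, where the covariate $X$ takes values in any measurable space. Given $X=x$, the outcome has distribution $F_x$, and the scheme is independent of the outcome and satisfies (\ref{pos}). Both may depend on $x$ in any measurable way.

The sample is divided into $V$ fixed folds of size $m=n/V$. There are $M\ge2$ estimators. The $k$th, fitted without fold $\upsilon$, gives conditional distributions $G^\upsilon_{k,x}$ on $\Y$, measurable in $x$ and in the training data. Its error is
\begin{equation}\label{dist}
d(G_k,F)=\Big\{V^{-1}\sum_{\upsilon=1}^V\int\|G^\upsilon_{k,x}-F_x\|^2\,\Pp_X(dx)\Big\}^{1/2},
\end{equation}
and $d(G_k,G_l)$ is defined in the same way. Candidates fixed in advance correspond to $V=1$ and $m=n$.

The criterion $\SC$ cannot be estimated separately at each $x$. We shall instead compare two candidates by imputing a function of the outcome, chosen so that it discriminates between them under all schemes at once. Such comparisons can be averaged over subjects.

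\subsection{Functions with small variation after imputation}

We use the notation of section \ref{s-cat}. The last bound in the next lemma is the one which requires Lemma \ref{maxp}. The argument for the first is the classical bound on currents in an electrical network; related maximum principles were used for interval censoring by \cite{Ges96}.

\begin{lemma}\label{score}
Let $Z$ be a scheme on $\{1,\ldots,L\}$ satisfying (\ref{pos}), and let $0<t<L$ be an integer. There is a function $b$ with $Rb=0$ such that $\E\langle b_Z,D\rangle=D(t)$ for all $D\in\D$, and
$$\|b\|\le\eps^{-1},\qquad \E R(b_Z^2)\le(4\eps)^{-1},\qquad \E\{\TV(b_Z)^2\}\le2\eps^{-3}.$$
\end{lemma}

\begin{proof}
The operator $Kb=\E b_Z$ is self-adjoint on $L^2(R)$, and $R(bKb)=\E R(b_Z^2)\ge\eps R(b^2)$. Let $c=1_{\{1,\ldots,t\}}-R(t)$ and $b=K^{-1}c$. Then $Rb=Rc=0$ and $\E\langle b_Z,D\rangle=\langle c,D\rangle=D(t)$. Also $\E R(b_Z^2)=R(cK^{-1}c)\le R(c^2)/\eps\le1/(4\eps)$.

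For the first bound put $C(j)=\sum_{i\le j}b(i)R(\{i\})$, so that $C\in\D$. If $b(i)\ne0$, take $\theta$ strictly between $C(i-1)$ and $C(i)$, and let $D(j)=1_{C(j)>\theta}-1_{0>\theta}$. A block $B$ contributes to $\langle b_Z,D\rangle$ the product of the increments of $C$ and $D$ over $B$, divided by $R(B)$. This is nonnegative, and it equals $|b(i)|$ if $B=\{i\}$. Hence $\eps|b(i)|\le D(t)\le1$.

Finally put $\sigma^2=\E\{\TV(b_Z)^2\}$. By (\ref{dual}) we can choose $W_Z\in\D$ with $\|W_Z\|\le\TV(b_Z)$ and $\langle b_Z,W_Z\rangle=\TV(b_Z)^2$. Let $D=\K^{-1}\E(I_ZW_Z)$. Then
$$\sigma^2=\E\langle b,I_ZW_Z\rangle=\E\langle b,I_ZD\rangle=D(t).$$
Let $W_Z'\in\D$ be obtained by truncating the values $W_Z(j)$ to $[-r,r]$, and put $v=I_Z(D-W_Z')$. This function is within $r$ of $D$ at the cuts of $Z$ and over its one-point blocks, and it is affine between cuts. So conditions (ii) and (iii) of Lemma \ref{maxp} hold. Moreover
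$$\|\E v\|=\|\E I_Z(W_Z-W_Z')\|\le\E\{\TV(b_Z)-r\}_+\le\sigma^2/(4r).$$
The lemma gives $\sigma^2\le\sigma^2/(4r\eps^2)+2r/\eps$. Take $r=1/(2\eps^2)$.
\end{proof}

\subsection{Comparison of two distributions}

The function in Lemma \ref{score} depends on the scheme. We remove this dependence by a minimax argument, in the spirit of the tests of \cite{Gold15}, and return to a general $\Y$.

Let $G$ and $H$ be two distributions and let $0<\eta<1$. Divide $\Y$ into consecutive intervals $B_1,\ldots,B_L$, called {\it cells}, such that each cell is a single point or has mass at most $\eta$ under both $G$ and $H$. One may always take the quantiles of $(G+H)/2$ at the multiples of $\eta/2$ in $(0,1)$, together with the nonempty gaps which they leave. A cell is {\it split} by $Z$ if it is not contained in one block. Condition (\ref{pos}), applied to one point in each cell, implies that
\begin{equation}\label{cellpos}
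\Pp(B_j\mbox{ is a block of $Z$ or is split by }Z)\ge\eps,\qquad j=1,\ldots,L .
\end{equation}

Define $G'$ on $\{1,\ldots,L\}$ by $G'(\{j\})=(1-\eta)G(B_j)+\eta/L$, and define $H'$ likewise. Put $R=(G'+H')/2$ and $D=H'-G'\in\D$. Inside a nondegenerate cell, $H-G$ moves by at most $\eta$ from its starting value, so
\begin{equation}\label{Dlow}
\|D\|\ge(\|G-H\|-2\eta)_+ .
\end{equation}
For a partition $z$ of $\{1,\ldots,L\}$ into intervals, let
$$J_z(b)=\langle b_z,D\rangle-\eps R(b_z^2)-\eps^3\,\TV(b_z)^2/8 .$$
Let ${\cal N}$ be the polytope of distributions of schemes on $\{1,\ldots,L\}$ satisfying (\ref{pos}). We define $b$ as the solution of
\begin{equation}\label{prog}
\mbox{maximize}\quad\min_{\nu\in{\cal N}}\sum_z\nu(z)J_z(b)\quad\mbox{subject to}\quad Rb=0,\ \ \|b\|\le\eps^{-1}.
\end{equation}
Since $\sum_z\nu(z)R(b_z^2)\ge\eps R(b^2)$ as quadratic forms, the objective is strictly concave. The solution is thus unique and measurable in $(G',H')$, and it changes sign when $G$ and $H$ are exchanged.

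For an interval $A$, let $[A]=\{j:B_j\subset A\}$ if this set is nonempty. Otherwise let $[A]=\{j\}$, where $B_j$ is the first cell which meets $A$. The comparison score $u(G,H;A)$ is the average of $b$ over $[A]$ under $R$. It satisfies $|u|\le1/\eps$ and $u(H,G;A)=-u(G,H;A)$. Positive values favour $H$.

\begin{proposition}\label{comp}
For every $F$ and every scheme satisfying (\ref{cellpos}), the score $u=u(G,H;A)$ satisfies
\begin{equation}\label{drift}
\E(u-\eps u^2/4)\ge\tfrac14(\|G-H\|-2\eta)_+^2-9\eps^{-3}(\|F-H\|+2\eta)^2 .
\end{equation}
\end{proposition}

\begin{proof}
We first show that the value of (\ref{prog}) is at least $\|D\|^2/2$. This is clear if $D=0$. Otherwise take $t$ with $|D(t)|=\|D\|\le1$. For a given $\nu$, the function of Lemma \ref{score} multiplied by $D(t)$ satisfies the constraints, and it gives $\sum_z\nu(z)J_z\ge\|D\|^2(1-1/4-1/4)$. The sum is continuous, concave in $b$ and linear in $\nu$, and both range over compact convex sets. The minimax theorem therefore gives the assertion.

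Next we associate with $Z$ a partition $z$ of $\{1,\ldots,L\}$. Each split cell forms a block by itself, and the other cells are grouped according to the block of $Z$ which contains them. By (\ref{cellpos}), the distribution of $z$ belongs to ${\cal N}$. The set $[Z(y)]$ is a block of $z$, and it is nondecreasing in $y$.

For a cut $j$ of $z$, with $0<j<L$, compare the two initial segments of $\Y$
$$C_j=B_1\cup\dots\cup B_j,\qquad C_j'=\{y:[Z(y)]\subset\{1,\ldots,j\}\}.$$
If $y\in C_j'\setminus C_j$, then $Z(y)$ meets $C_j$ and does not contain $B_{j+1}$; so $y\in B_{j+1}$ and this cell is split. Likewise, if $y\in C_j\setminus C_j'$, then $y\in B_j$ and this cell is split. One segment contains the other, and a split cell has $H$-mass at most $\eta$. Also $|H(C_j)-H'(j)|\le\eta$. Hence
$$|F(C_j')-H'(j)|\le\delta,\qquad\mbox{where }\delta=\|F-H\|+2\eta .$$
Summation by parts now shows that, for any $\beta$ which is constant on the blocks of $z$, the conditional mean given $Z$ of its value on $[A]$ is at least $H'\beta-\delta\,\TV(\beta)$.

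Take $\beta=b_z-\eps b_z^2/4$. Since $\|b_z\|\le1/\eps$, we have $\TV(\beta)\le\frac32\TV(b_z)$. Since $Rb_z=0$, we have $H'b_z=\frac12\langle b_z,D\rangle$. Also $H'(b_z^2)\le2R(b_z^2)$. Therefore
$$\E(u-\eps u^2/4\mid Z)\ge\tfrac12\langle b_z,D\rangle-\tfrac12\eps R(b_z^2)-\tfrac32\delta\,\TV(b_z)\ge\tfrac12J_z(b)-9\eps^{-3}\delta^2,$$
where we used $\frac32\delta s\le\eps^3s^2/16+9\eps^{-3}\delta^2$. Take expectations and use (\ref{Dlow}).
\end{proof}

\subsection{The crossvalidation criterion and its oracle inequality}

Use the quantile cells with $\eta=\eps/(60m^{1/2})$. Writing $\upsilon(i)$ for the fold of subject $i$, put
$$S_{kl}=n^{-1}\sum_{i=1}^nu\big(G^{\upsilon(i)}_{k,X_i},G^{\upsilon(i)}_{l,X_i};A_i\big),\qquad
\hat k\in\mathop{\rm argmin}_k\ \max_lS_{kl}.$$
This way of selecting from antisymmetric comparisons is that of $\rho$-estimation \citep{Bar17}; see also \cite{Bar21}.

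\begin{theorem}\label{oracle}
In the setting of section \ref{s-cov}, for every $0<\alpha<1$, with probability at least $1-\alpha$,
$$d(G_{\hat k},F)\le10\,\eps^{-3/2}\min_kd(G_k,F)+6\left\{\frac{\log(M^2/\alpha)}{m\eps}\right\}^{1/2}.$$
\end{theorem}

\begin{proof}
Fix $k$ and $l$. Let $S^\upsilon$ be the mean score in fold $\upsilon$. Let $\mu^\upsilon$ be the integral over $x$ of the right side of (\ref{drift}), with $G=G^\upsilon_{k,x}$, $H=G^\upsilon_{l,x}$ and $F=F_x$. Condition on the data outside the fold. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, Proposition \ref{comp} gives $\E e^{-\eps u/4}\le e^{-\eps\mu^\upsilon/4}$ for each subject of the fold. Hence
$$\E\exp\{m\eps(\mu^\upsilon-S^\upsilon)/4\}\le1 .$$
By convexity the same holds when $\mu^\upsilon-S^\upsilon$ is replaced by its average over the folds. Put $\xi=\log(M^2/\alpha)$. Markov's inequality, a union bound and Minkowski's inequality show that, with probability at least $1-\alpha$, for all $k$ and $l$,
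$$S_{kl}\ge\tfrac14\{d(G_k,G_l)-2\eta\}_+^2-\Gamma_l,\qquad
\Gamma_l=9\eps^{-3}\{d(G_l,F)+2\eta\}^2+\frac{4\xi}{m\eps}.$$
On this event, antisymmetry gives $\max_kS_{lk}\le\Gamma_l$. The definition of $\hat k$ then gives $S_{\hat kl}\le\Gamma_l$, so that $d(G_{\hat k},G_l)\le2\eta+(8\Gamma_l)^{1/2}$. By the triangle inequality and $1+72^{1/2}<10$,
\begin{equation}\label{witheta}
d(G_{\hat k},F)\le10\,\eps^{-3/2}\{\min_ld(G_l,F)+2\eta\}+\{32\xi/(m\eps)\}^{1/2}.
\end{equation}
Insert the value of $\eta$, and use $\xi>1$ and $32^{1/2}+1/3<6$.
\end{proof}

The proof of (\ref{witheta}) uses (\ref{cellpos}) and not (\ref{pos}). It therefore also covers cohorts with no exact observation, at the price of a resolution term. Suppose that time is divided into fixed cells, each of which is split by a visit, or is itself a block, with conditional probability at least $\eps$. If all candidates give mass at most $\eta$ to each nondegenerate cell, then the scores built on these cells satisfy (\ref{witheta}).

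\section{Illustration: least favourable schemes for ordered categorical data}

\subsection{Design}\label{s-design}

We construct a difference $D=F-G$ which drifts over a wide range in small zigzags, while $\K D$ keeps the zigzags and loses the drift.

Take an integer $N\ge2$ and put $w=(1-\eps)/N$. Define two vectors $a^+$ and $a^-$ in $\mathbb{R}^N$ by
$$a_k^\pm=w(2k-N-1)/\eps\pm1,\qquad k=1,\ldots,N .$$
Both have supremum norm $(1-w)/\eps$. Pass from $a^+$ to $a^-$ by changing one coordinate at a time in the order $1,\ldots,N$, and from $a^-$ to $a^+$ in the reverse order. If $a$ is the current vector, direct substitution shows that
\begin{equation}\label{balance}
\Big|\eps a_k+w\sum_{l=1}^Na_l\Big|=\eps+w
\end{equation}
just before and just after coordinate $k$ is changed.

We now let the amplitude grow slowly from zero and return to zero. For an integer $q\ge1$ put $\theta_i=\min(i,2q-i)/q$. Pass successively through $\theta_0a^+,\theta_1a^-,\theta_2a^+,\ldots,\theta_{2q}a^+$, changing the coordinates in the same orders as above. During one passage, each coordinate is within $1/(\eps q)$ of its value in the passage with constant amplitude $\theta_i$. So the left side of (\ref{balance}) is at most $\eps+w+1/(\eps q)$ just before and just after each change.

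There are $2qN$ changes in all. Let $L=4qN-1$, and let $R=G$ be uniform on $\{1,\ldots,L\}$. Define $D(2i-2)$ and $D(2i-1)$ as the old and new values of the coordinate modified by the $i$th change. Then $D\in\D$ and $\|D\|=(1-w)/\eps$. Let $Z_k$ be the partition whose cuts are $0$, $L$, and the integers $2i-2$ and $2i-1$ for which the $i$th change concerns coordinate $k$. For $0<e\le1$, let $\nu_e$ be the scheme which reports $Y$ exactly with probability $e$, and otherwise uses one of $Z_1,\ldots,Z_N$ chosen uniformly.

A coordinate keeps its value between its changes. Hence $D$ has zero increment over every nondegenerate block of $Z_k$, and $I_{Z_k}D(j)$ is the current value of coordinate $k$. Under $\nu_\eps$, the number $\K D(j)$ is therefore the expression inside the absolute value in (\ref{balance}), and
\begin{equation}\label{ratio}
\frac{\|\K D\|}{\|D\|}\le\frac{\eps\{\eps+w+1/(\eps q)\}}{1-w}\longrightarrow\eps^2\qquad(N,q\to\infty).
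\end{equation}
After multiplying $D$ by a small constant, $F=G+D$ is a distribution function, and the ratio in (\ref{ratio}) is $\SC(G)/\|F-G\|$. This completes the proof of Theorem \ref{main}.

\subsection{Lower bounds for the choice of estimators}

The same design shows that the dependence on $\eps$ in Theorem \ref{oracle} belongs to the problem and not to our criterion. In the next theorem the candidates are fixed and $X$ is uniform on $[0,1]$. An estimator $\hat F$ may be any function of the $n$ observations, and need not be one of the candidates. A {\it model} is a pair of conditional distributions, for the outcome and for the scheme, as in section \ref{s-cov}. Hiding a subpopulation in a finely divided covariate is the device of \cite{Rob97}, and part (b) is an application of Assouad's method \citep[chapter 2]{Tsy09}.

\begin{theorem}\label{lower}
Let $0<\eps\le1$.

(a) There are a finite $\Y$, two candidates $G$ and $H$, and a number $c>0$ with the following property. For every $n$ and every estimator $\hat F$, there is a model in which
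$$\min\{d(G,F),d(H,F)\}\le8\eps^{3/2}c\qquad\mbox{and}\qquad\Pp\{d(\hat F,F)\ge c\}\ge1/3 .$$

(b) For every $n$ and $M\ge2$ there are $M$ candidates on $\Y=\{0,1\}$ with the following property. For every estimator $\hat F$, there is a model in which $F$ is one of the candidates and
$$\E\{d(\hat F,F)^2\}\ge\frac1{176}\min\left\{1,\frac{\lfloor\log_2M\rfloor}{n\eps}\right\}.$$
\end{theorem}

\begin{proof}
(a) Put $\gamma=\eps/3$ and $e=\gamma+(1-\gamma)\eps\le4\eps/3$. Carry out the design with $e$ in place of $\eps$, taking $N$ and $q$ so large that the operator $\K$ of $\nu_e$ satisfies $\|\K D\|\le1.01e^2\|D\|$. Scale $D$ so that both
$$H=G+D\qquad\mbox{and}\qquad F_1=G+\gamma^{-1}\K D$$
are distribution functions, and put $c=0.4\|D\|$. The candidates are $G$ and $H$ for all $x$.

Write ${\cal L}(F,\nu)$ for the distribution of $A$ under the outcome distribution $F$ and the scheme $\nu$. We claim that
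\begin{equation}\label{pool}
{\cal L}(H,\nu_e)=(1-\gamma)\,{\cal L}(G,\nu_\eps)+\gamma\,{\cal L}(F_1,\nu_1).
\end{equation}
Indeed $\nu_e=(1-\gamma)\nu_\eps+\gamma\nu_1$, and $G$ and $H$ give the same mass to every nondegenerate block. So both sides differ from ${\cal L}(G,\nu_e)$ only on the points $\{j\}$, and there both differ from it by $\K D(j)-\K D(j-1)$.

In model $0$, we use $(H,\nu_e)$ for all $x$. Divide $[0,1]$ into $N'$ equal bins. For a union $S$ of bins, model $S$ uses $(F_1,\nu_1)$ when $x\in S$ and $(G,\nu_\eps)$ otherwise; call its outcome distribution $F_S$. All these models satisfy (\ref{pos}). If $S$ has length at most $1.02\gamma$, then
$$d(G,F_S)^2\le1.02\gamma^{-1}(1.01e^2)^2\|D\|^2\le10\eps^3\|D\|^2\le(8\eps^{3/2}c)^2$$
and
$$d(H,F_S)\ge(1-1.02\gamma)^{1/2}\|D\|\ge2c .$$

Put each bin in $S$ independently with probability $\gamma$. When the $X_i$ fall in distinct bins, (\ref{pool}) shows that the observations have, after averaging over $S$, the same conditional distribution as in model $0$. As $N'\to\infty$, the probability of distinct bins tends to one, and so does the probability that $S$ has length at most $1.02\gamma$.

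If $d(\hat F,H)\ge c$ has probability at least $1/3$ in model $0$, this model has the required property. Otherwise, for large $N'$, there is an $S$ of length at most $1.02\gamma$ under which $d(\hat F,H)<c$ has probability at least $1/3$. On this event $d(\hat F,F_S)\ge c$.

(b) Put $s=\lfloor\log_2M\rfloor$ and $\theta^2=\min\{1,s/(n\eps)\}/44$. Divide $[0,1]$ into $s$ equal bins. The candidates, repeated if necessary, give $Y=1$ the probability $1/2\pm\theta$, with one sign for each bin. The scheme reports $Y$ with probability $\eps$ and reports $\Y$ otherwise. Changing one sign gives a Kullback--Leibler divergence between samples of at most $(n\eps/s)\,4\theta^2/(1/4-\theta^2)\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$. With uniformly random signs, any guess of a given sign is thus wrong with probability at least $1/4$. In each bin, guess the sign nearer to $\hat F$ in mean square. Each wrong guess contributes at least $\theta^2/s$ to $d(\hat F,F)^2$, so the average risk is at least $\theta^2/4$.
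\end{proof}

In part (a), $c$ does not depend on $n$. An oracle inequality which holds in all models with probability greater than $2/3$, and whose remainder tends to zero uniformly, must therefore have a factor of at least $\eps^{-3/2}/8$. Theorem \ref{oracle} attains $10\eps^{-3/2}$.

\section{Conclusion}

We have shown that estimators can be assessed and chosen in the Kolmogorov distance of the complete data without a well-specified model for the outcome and without any model for the censoring. This holds for all interval schemes which are conditionally independent of the outcome and report each value exactly with probability at least $\eps$. A candidate used for imputation can conceal part of its own error, but a fraction $\eps^2$ always remains visible, and this fraction is exact. With covariates, the price of choosing among estimators is a factor of order $\eps^{-3/2}$, which no procedure avoids in the worst case.

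The selection rule needs a valid lower bound $\eps$. It also needs the solution of the finite-dimensional concave program (\ref{prog}), which involves all partitions of the cells and for which we have not given an efficient algorithm. Our bounds control the CRPS of the selected estimator by the Kolmogorov error of the best one, not by its CRPS. Finally, the dependence on $\eps$ in Theorem \ref{dkw} is not claimed to be optimal.

\end{document}
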